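\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The First Multiplet of a Spherical Distance Matrix:\\
Sampling-Free Bounds on Its Size and Its Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halperin's I-BBS method reads the embedding dimension $d$ of a latent sphere
$S^{d-1}$ from the multiplicity of the most negative eigenvalue of a geodesic
distance matrix. Non-uniform sampling is known to split this multiplet. We ask
whether sampling can also enlarge it, and prove that it cannot. Let $\Lambda$
be the Perron eigenvalue and $-\lambda_1\le-\lambda_2\le\cdots$ the other
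eigenvalues. For every configuration or probability measure on $S^{d-1}$ that
is not concentrated at one point, $\lambda_{d+1}\le c\lambda_1$, where $c<1$
is independent of the dimension, the sample size and the sampling. We do not
determine the best $c$, which is at least $1/2$, but we find the sharp form in
two cases. For antipodally symmetric sampling the best dimension-free constant
is $1-2/\pi$. For chordal distances on $S^{d-1}$ and Euclidean distances in
$\R^{d-1}$, with any compactly supported sampling,
$1/\lambda_{d+1}\ge2/\lambda_1+1/\Lambda$, and equality occurs for every even
$d$. The geodesic bounds extend, with an explicit error term, to data with
ambient noise.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Data that lie on a low-dimensional manifold rarely cover it evenly. A spectral
method for finding the dimension must therefore separate what the manifold
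forces on a spectrum from what the sampling happens to put there. We study this
separation for matrices of pairwise distances.

Bogomolny, Bohigas and Schmit (BBS) \cite{bbs1,bbs2} showed that for uniform
points on $S^{d-1}\subset\R^d$ the large negative eigenvalues of
$M_{ij}=\arccos(x_i\cdot x_j)$ form multiplets, the first of which has $d$
members. Halperin \cite{halperin} made this integer the main output of an
inference method, I-BBS. The degeneracy comes from the $SO(d)$ symmetry of the
uniform law, and its stability is a perturbative statement. Under an axial
density the multiplet splits, and the method can report too small a dimension
\cite[Sec.~6 and Appendix~C.3]{halperin}.

This leaves the opposite failure unexamined. \emph{Can a choice of sampling make
the first multiplet larger than $d$?} Far from uniform sampling, a higher
multiplet might cross the first. The matrix is generically of full rank, and
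its $N$ points supply arbitrarily many parameters with which to tune a
degeneracy. For the Laplacian in dimension three or more, such tuning succeeds:
the first nonzero eigenvalue can be given any multiplicity by a choice of
metric \cite{cdv}.

For distance matrices it is impossible, even approximately. Write $\Lambda$ for
the Perron eigenvalue and $\lambda_1\ge\lambda_2\ge\cdots\ge0$ for the
magnitudes of the others. Assuming only that the points do not all coincide, we
prove the following.
\begin{enumerate}
\item For geodesic distances on $S^{d-1}$, the multiplicity of $\lambda_1$ is
at most $d$. It equals $d$ whenever the sampling is invariant under a group
acting irreducibly on $\R^d$, however far it is from uniform
(Theorem~\ref{thm:mult}).
\item In the same setting $\lambda_{d+1}\le c\lambda_1$ for an absolute constant
$c<1$ (Theorem~\ref{thm:gap}). This is the main result. For antipodally
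symmetric sampling the best such constant is $1-2/\pi$
(Theorem~\ref{thm:sym}).
\item For chordal distances on $S^{d-1}$, and for Euclidean distances in
$\R^{d-1}$,
\[
\frac1{\lambda_{d+1}}\ge\frac2{\lambda_1}+\frac1\Lambda,
\qquad \Lambda\le(2d-1)\lambda_1,
\qquad \lambda_{kd+1}<\lambda_k\quad\text{if }\lambda_k>0 .
\]
The first inequality is sharp for every even $d$ and the second for every $d$
(Theorem~\ref{thm:chord}).
\end{enumerate}
In particular, for chordal distances the best dimension-free lower bound on
$\lambda_1/\lambda_{d+1}$ is exactly $2$. This is, to rounding, the ratio
$10^{0.30}$ that I-BBS adopts as an empirical gap threshold.

\paragraph{Outline.}
Section~\ref{sec:setup} fixes notation and isolates the one inequality on which
the gap estimates rest. Section~\ref{sec:geo} treats geodesic distances under
arbitrary sampling, and Section~\ref{sec:sharp} derives the sharp constants.
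Section~\ref{sec:readout} applies them to the I-BBS noise model.
Sections~\ref{sec:discussion} and~\ref{sec:summary} discuss limitations and
summarise. Appendix~\ref{app:coef} computes the Taylor coefficients we need,
and Appendix~\ref{app:gap} proves the dimension-free gap.

\subsection{Related work}

For uniform sampling the distance operator on a sphere is diagonalised by
spherical harmonics \cite{bbs1,bbs2}. Squared geodesic distances on spheres and
other symmetric spaces are treated in \cite{limmemoli,mastepanov}. On a line,
BBS reduce the eigenvalue problem for arbitrary points to a three-term
recurrence \cite[Sec.~2.1]{bbs1}, so multiplicity bounds in one dimension are a
matter of classical oscillation theory. Results on random kernel matrices
\cite{kg,jirakwahl,stankewitzwahl} compare a sample spectrum with a population
spectrum, and take any population gaps as given. Here we show that a population
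gap is always present.

For arbitrary Euclidean configurations, the \emph{squared} distance matrix has
low rank \cite{gower}. The unsquared matrix of distinct points is nonsingular
with one positive eigenvalue \cite{micchelli}, and its eigenvalue nearest zero
is controlled by the separation of the points \cite{ball}. We know of no earlier
bound, beyond one dimension and valid for all samplings, on the multiplicity or
the relative gap at the other end of the negative spectrum.

Our results have well-known counterparts for the Laplacian: the multiplicity
bounds of Cheng and Besson on surfaces \cite{cheng,besson}, the eigenvalue ratio
bounds of Payne, P\'olya and Weinberger \cite{ppw}, and Hersch's inequality
\cite{hersch}. From \cite{ppw} we take the idea of multiplying an eigenfunction
by coordinates. Our proof that $\Lambda\le(2d-1)\lambda_1$ adapts the conformal
centring argument of Hersch, in the form given by Frank and Lieb
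\cite{franklieb}. The inequality $\arcsin G\succeq G$ for correlation matrices
is Nesterov's \cite{nesterov}, and the signs of the coefficients of
$t/\arcsin t$ are an instance of Kaluza's theorem \cite{kaluza}. The number
$\pi/2-1$ behind Theorem~\ref{thm:sym} is also the diagonal shift in the
high-dimensional linearisation of this kernel \cite{elkaroui,halperin}.

\section{Distance operators in brief}
\label{sec:setup}

Throughout, $d\ge2$ and $\mu$ is a compactly supported Borel probability measure
on a Euclidean space, \emph{not a point mass}. Inner products and norms are
those of the real space $L^2(\mu)$. We identify a continuous symmetric kernel
with its integral operator, write $\circ$ for the pointwise product of kernels,
and put $(f\otimes g)(x,y)=f(x)g(y)$. For a signed measure $\nu$ we write
$Y[\nu]=\iint Y\dd\nu\dd\nu$. A continuous kernel is a positive semidefinite
(PSD) operator exactly when it is a PSD kernel on the support of $\mu$.

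On a unit sphere put $t=x\cdot y$. The geodesic and chordal distances are
\[
\theta=\frac\pi2-A,\quad A=\arcsin t,
\qquad\qquad r=|x-y|=\sqrt2\,(1-t)^{1/2}.
\]
Every power $t^k$ is PSD, and each distance is a constant minus a series in $t$
with nonnegative coefficients. Each is therefore of \emph{negative type}: it
vanishes on the diagonal, and $\rho[\nu]\le0$ for all $\nu$ of total mass zero
\cite{schoenberg,bbs2}. Applying this to $\nu$ minus a multiple of a point mass
shows that, for any kernel $\rho$ of negative type and any point $p$,
\begin{equation}
B_\rho(x,y):=\rho(x,p)+\rho(y,p)-\rho(x,y)\quad\text{is PSD}.
\label{eq:brown}
\end{equation}

Let $T$ be the operator with kernel $\rho\in\{\theta,r\}$. It has exactly one
positive eigenvalue $\Lambda$, with a unit eigenfunction $v\ge0$. The function
$v=Tv/\Lambda$ is continuous. It is also strictly positive, since a zero would
force $v\mu$ to be a point mass and hence $\ip v{Tv}=0$. We remove the Perron
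mode by setting
\begin{equation}
u=\sqrt\Lambda\,v,\qquad K=u\otimes u-\rho .
\label{eq:K}
\end{equation}
Then $K$ is PSD, $Kv=0$ and $K(x,x)=u(x)^2$. Its eigenvalues, padded with zeros,
are $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_1>0$. We call the eigenspace
$E$ of $\lambda_1$ the \emph{first multiplet}.

If $\mu$ is the empirical measure of $x_1,\dots,x_N$, then $T$ has the nonzero
spectrum of $M/N$. Statements about all $\mu$ thus include all distance
matrices, at every $N$.

The gap estimates use Schur's product theorem in the following form.

\begin{lemma}
\label{lem:schur}
Let $C$ be a continuous PSD kernel with $C(x,x)=1$ on the support of $\mu$. If
a continuous symmetric kernel satisfies $Y\preceq\lambda\,\Id$, then
$C\circ Y\preceq\lambda\,\Id$.
\end{lemma}

\begin{proof}
By Mercer's theorem $C=\sum_j\phi_j\otimes\phi_j$ uniformly on the support, with
$\sum_j\phi_j^2=1$. Hence
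$\ip g{(C\circ Y)g}=\sum_j\ip{\phi_jg}{Y(\phi_jg)}\le\lambda\|g\|^2$.
\end{proof}

\section{The geodesic multiplet under arbitrary sampling}
\label{sec:geo}

\subsection{A companion kernel}

The idea is to factor the low-rank kernel $2-2t$ as the geodesic distance times
a second kernel of negative type. Define
\begin{equation}
\psi(\theta)=\frac{2(1-\cos\theta)}{\theta},\qquad\psi(0)=0 .
\label{eq:psi}
\end{equation}
This function is smooth on $[0,\pi]$, with $\psi'(0)=1$ and
$4\theta/\pi^2\le\psi(\theta)\le\theta$. We also write $\psi$ for the kernel
$\psi(\theta(x,y))$.

\begin{lemma}
\label{lem:coef}
Write $\arcsin t=\sum_{k\ge1}a_kt^k$ and
$\psi(\arccos t)=4/\pi-\sum_{k\ge1}b_kt^k$. Then $b_k\ge a_k/4\ge0$ for all
$k$. The Taylor coefficients of $1-t/\arcsin t$ are also nonnegative. All three
series converge uniformly on $[-1,1]$.
\end{lemma}

The proof is in Appendix~\ref{app:coef}. It follows that $\psi-\theta/4$ is of
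negative type on every sphere.

Now take $\rho=\theta$ in \eqref{eq:K}. Let $w>0$ be a continuous function for
which $L=w\otimes w-\psi$ is PSD, and put $h=u/w$. The kernel
$C=L/(w\otimes w)$ has unit diagonal, and
\[
C\circ K=(h\otimes h)\circ L-\theta+\frac{2-2t}{w\otimes w}.
\]
We apply Lemma~\ref{lem:schur} with $Y=K$ and drop the PSD term
$2/(w\otimes w)$. This gives, for all $g\in L^2(\mu)$,
\begin{equation}
\ip{hg}{L(hg)}\;\le\;\lambda_1\|g\|^2+\ip g{Tg}
+2\,\Bigl|\int\frac{g(x)\,x}{w(x)}\dd\mu(x)\Bigr|^2 .
\label{eq:master}
\end{equation}
The first two terms on the right cancel on the first multiplet. On $S^{d-1}$
the last is removed by $d$ linear conditions.

\subsection{The size of the multiplet}

\begin{theorem}
\label{thm:mult}
For the geodesic distance and any $\mu$ on $S^{d-1}$, the dipole map
$g\mapsto\int g(x)\,x\dd\mu$ is injective on $E$. In particular $\dim E\le d$.
If $\mu$ is invariant under a subgroup of $O(d)$ acting irreducibly on $\R^d$,
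then $\dim E=d$.
\end{theorem}

\begin{proof}
Take $w=\sqrt2$. By Lemma~\ref{lem:coef},
$L\succeq(2-4/\pi)\,1\otimes1+A/4\succeq0$. Let $g\in E$ have zero dipole. By
\eqref{eq:master}, both $1\otimes1$ and $A$ annihilate $hg$, so $T(hg)=0$. Then
\[
0=\ip g{T(hg)}=-\lambda_1\int hg^2\dd\mu ,
\]
and $g=0$ because $h>0$. If $\mu$ is invariant under a group, the dipole map is
equivariant. The image of $E$ is then a nonzero invariant subspace of $\R^d$,
which proves the last claim.
\end{proof}

For example, every density on $S^2$ with the symmetry of a tetrahedron has an
exact triplet as its first multiplet, however sharply it is peaked.

\subsection{A dimension-free gap}

An exact multiplicity bound would be of little use for inference if further
eigenvalues could come arbitrarily close to $\lambda_1$. The next theorem rules
this out. To allow for ambient noise, we state it on a sphere $S^{D-1}$ of any
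dimension. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of
$\Sigma=\int xx^\top\dd\mu$, padded with zeros.

\begin{theorem}
\label{thm:gap}
There is an absolute constant $c<1$ such that, for the geodesic distance, every
$D$, every $\mu$ on $S^{D-1}$ and every $k\ge1$,
\begin{equation}
\lambda_k\le c\,\lambda_1+\frac{2\gamma_k}{\Lambda}.
\label{eq:gap}
\end{equation}
In particular $\lambda_{d+1}\le c\lambda_1$ for every $\mu$ on $S^{d-1}$. No
$c<1/2$ has this last property for all $d$.
\end{theorem}

Appendix~\ref{app:gap} proves \eqref{eq:gap}, and the last assertion is proved
at the end of Section~\ref{sec:chord}. The difficulty is that $\mu$ may
concentrate on many scales at once, so that the Perron function is far from
constant. We let that function select a base point and a scale, and adapt $w$
to them.

\section{Sharp constants}
\label{sec:sharp}

\subsection{Antipodally symmetric sampling}

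This class contains the axial and ellipsoidal densities of \cite{halperin}, at
any strength of the anisotropy.

\begin{theorem}
\label{thm:sym}
Let $\mu$ on $S^{D-1}$ be invariant under $x\mapsto-x$. For the geodesic
distance and every $k$,
\[
\gamma_k\le\lambda_k\le\gamma_k+\Bigl(1-\frac2\pi\Bigr)\lambda_1 .
\]
In particular $\lambda_{d+1}\le(1-2/\pi)\lambda_1$ for such measures on
$S^{d-1}$, and no smaller constant works for all $d$.
\end{theorem}

\begin{proof}
The kernel $A$ is odd in each variable, so it annihilates constants. Hence
$\Lambda=\pi/2$ and $K=A$. Let $G$ be the operator with kernel $t$, whose
nonzero eigenvalues are those of $\Sigma$. By Lemma~\ref{lem:coef},
\[
C=\frac{1-t/\arcsin t}{1-2/\pi}
\]
is PSD with unit diagonal. Since $K-G=(1-2/\pi)\,C\circ K$,
Lemma~\ref{lem:schur} gives
\begin{equation}
G\preceq K\preceq G+(1-2/\pi)\lambda_1\Id .
\label{eq:sandwich}
\end{equation}
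The inequalities follow by the min--max principle.

For sharpness, let $\mu$ be uniform on the vertices of a regular simplex in
$S^{d-1}$ and their antipodes. Up to a common factor, the nonzero eigenvalues of
$A$ are $\pi/2+\arcsin(1/d)$, with multiplicity $d$, and
$\pi/2-d\arcsin(1/d)$. The second divided by the first tends to $1-2/\pi$.
\end{proof}

\subsection{Chordal and Euclidean distances}
\label{sec:chord}

The chordal distance is its own companion, since $r\circ r=2-2t$. This gives
sharp results with no symmetry assumption.

\begin{theorem}
\label{thm:chord}
Let $\mu$ be supported on $S^{d-1}$, or on a compact subset of $\R^{d-1}$, and
let $T$ have kernel $|x-y|$.
\begin{enumerate}
\item[(a)] $(2+\lambda_1/\Lambda)\,\lambda_{d+1}\le\lambda_1$. For every even
$d$, equality holds for some measure with $d+2$ atoms.
\item[(b)] If $\lambda_k>0$, then $\lambda_{kd+1}<\lambda_k$. Thus an eigenvalue
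that first occurs at index $k$ has multiplicity at most $k(d-1)+1$.
\item[(c)] $\Lambda\le(2d-1)\lambda_1$, with equality for the uniform measure on
$S^{d-1}$.
\end{enumerate}
Consequently $\lambda_{d+1}\le\frac{2d-1}{4d-1}\lambda_1$, and the supremum of
$\lambda_{d+1}/\lambda_1$ over all $d$ and $\mu$ is $1/2$.
\end{theorem}

For $d=3$, part (b) gives $2k+1$, the same number as Besson's bound for the
Laplacian on a two-sphere \cite{besson}.

\begin{proof}
We first record a conformal invariance. Suppose that
$|\phi(x)-\phi(y)|=j(x)j(y)|x-y|$ on the support of $\mu$, with $j>0$
continuous, and let $\mu'=\phi_*(j^{-2}\mu)$. The map
$g\mapsto(jg)(\phi^{-1}(\cdot))$ is unitary from $L^2(\mu)$ to $L^2(\mu')$ and
intertwines the two distance operators. Normalising $\mu'$ multiplies all
eigenvalues by one factor, which does not affect our claims. Stereographic
projection and its inverse are maps of this kind, so we may work on $S^{d-1}$.

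\emph{(a)} Since $Kv=0$, the kernel $Y=K+\lambda_1v\otimes v$ satisfies
$Y\preceq\lambda_1\Id$. Apply Lemma~\ref{lem:schur} with $C=K/(u\otimes u)$.
Using $r=u\otimes u-K$, we obtain
\[
C\circ Y=\Bigl(2+\frac{\lambda_1}\Lambda\Bigr)K-u\otimes u
+\frac{2-2t}{u\otimes u}\;\preceq\;\lambda_1\Id .
\]
We may assume $\lambda_{d+1}>0$. The span of the first $d+1$ eigenfunctions of
$K$ contains a unit vector $g$ with $\int(g/u)\,x\dd\mu=0$. Evaluated on $g$,
the second term vanishes and the third is nonnegative. As
$\ip g{Kg}\ge\lambda_{d+1}$, the inequality follows.

For $d=2n$, take two regular simplices with $n+1$ vertices each, inscribed in
the unit spheres of two orthogonal copies of $\R^n$. Their edge length is
$e=\sqrt{2(n+1)/n}$, and all cross distances equal $\sqrt2$. The distance
matrix has
\[
\lambda_1=\dots=\lambda_d=e,\qquad
\Lambda=(n+1)\sqrt2+ne,\qquad \lambda_{d+1}=(n+1)\sqrt2-ne .
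\]
Here $\Lambda\lambda_{d+1}=ne^2$ and $\Lambda-\lambda_{d+1}=2ne$. Hence
$1/\lambda_{d+1}-1/\Lambda=2/e$, which is equality. Since
$\Lambda/\lambda_1\to\infty$, the ratio $\lambda_{d+1}/\lambda_1$ tends to
$1/2$.

\emph{(b)} Let $x^1,\dots,x^d$ be the coordinate functions. From
$rt=r-r^3/2$ we get, for every $\lambda$ and $g$,
\begin{equation}
\sum_{i=1}^d\ip{x^ig}{(\lambda+T)(x^ig)}
=\ip g{(\lambda+T)g}-\tfrac12\,r^3[g\mu].
\label{eq:comm}
\end{equation}
All Taylor coefficients of $r^3=2^{3/2}(1-t)^{3/2}$ are strictly positive,
except the linear one. Polynomials are dense in $C(S^{d-1})$, so
\begin{equation}
r^3[\nu]>0\quad\text{for every signed measure }\nu\ne0
\text{ with }\textstyle\int x\dd\nu=0 .
\label{eq:cubic}
\end{equation}
Suppose $\lambda_{kd+1}=\lambda_k>0$, and let $g_1,g_2,\dots$ be orthonormal
eigenfunctions of $K$ in order. Choose $g\ne0$ in the span of
$g_1,\dots,g_{kd+1}$ such that each $x^ig$ is orthogonal to
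$1,g_1,\dots,g_{k-1}$. These are $kd$ conditions. With $\lambda=\lambda_k$, the
left side of \eqref{eq:comm} is nonnegative, while the right side is negative by
\eqref{eq:cubic}. This contradiction proves (b). For $k=1$ the same argument
shows that the dipole map is injective on $E$.

\emph{(c)} The M\"obius transformations of the sphere form a group, and their
factors $j$ are the functions with
$j(x)^2=\sqrt{1-|b|^2}/(1-b\cdot x)$, $|b|<1$. The transformation above sends
$v\mu$ to $\phi_*(j^{-1}v\mu)$, whose mass is
\[
(1-|b|^2)^{-1/4}\int(1-b\cdot x)^{1/2}\,v\dd\mu .
\]
This tends to infinity as $|b|\to1$, because $v\mu$ is not a point mass. After
applying a transformation that minimises it, we may assume that the minimum is
at $b=0$. Differentiating there gives $\int x\,v\dd\mu=0$.

Let $\omega$ be the uniform probability measure and $s=\int v\dd\mu$. Then
$v\mu-s\omega$ has zero mass and zero dipole, and the potentials of $\omega$ are
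constant. By \eqref{eq:cubic} and negative type,
\[
r^3[v\mu]\ge s^2\,r^3[\omega],\qquad \Lambda=r[v\mu]\le s^2\,r[\omega].
\]
Under $\omega\otimes\omega$ the variable $r^2/4$ has the law
$\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$, so
$r^3[\omega]/r[\omega]=4d/(2d-1)$. Now \eqref{eq:comm}, with $g=v$ and
$\lambda=\lambda_1$, gives
\[
\lambda_1+\Lambda\ge\tfrac12\,r^3[v\mu]\ge\frac{2d}{2d-1}\,\Lambda ,
\]
which is (c). For $\mu=\omega$, injectivity of the dipole map forces $E$ to be
the space of linear functions, and every step is an equality. The final
statement of the theorem combines (a), (c) and the example in (a).
\end{proof}

The same example proves the last assertion of Theorem~\ref{thm:gap}. Project it
stereographically to a weighted configuration in $\R^{d-1}$ with the same
eigenvalue ratios. Scale that configuration by $\epsilon$ and map it to
$S^{d-1}$ by the exponential map at a point. As $\epsilon\to0$, the geodesic
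distances divided by $\epsilon$ tend to the Euclidean ones. Letting
$\epsilon\to0$ and then $d\to\infty$ gives $\lambda_{d+1}/\lambda_1\to1/2$.

\section{Implications for the I-BBS readout}
\label{sec:readout}

In the Residual Sphere Mixture of \cite{halperin}, an observed point is
\[
X=\bigl(\sqrt{1-\varepsilon^2}\,x,\ \varepsilon y\bigr)\in S^{D-1},
\qquad x\in S^{d-1},\quad y\in S^{D-d-1}.
\]
We take $y$ uniform and independent of $x$. The I-BBS detector returns the first
$k$ for which the sample eigenvalues satisfy
$\lambda_k/\lambda_{k+1}>10^{0.30}$. The following guarantee does not require
the latent law to be close to uniform.

\begin{corollary}
\label{cor:rsm}
Suppose that the law of $x$ is antipodally symmetric and that
\begin{equation}
\frac{\varepsilon^2}{1-\varepsilon^2}\le
\Bigl(\frac2\pi-\frac12\Bigr)\frac{D-d}{d}.
\label{eq:noise}
\end{equation}
Then the geodesic operator of the law of $X$ satisfies
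$\lambda_{d+1}\le\lambda_1/2$. If the law of $x$ is also invariant under a
subgroup of $O(d)$ acting irreducibly on $\R^d$, then
$\lambda_1=\dots=\lambda_d$. In that case, for independent samples, the detector
almost surely returns $d$ for all large $N$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sym} gives $\lambda_1\ge\gamma_1\ge(1-\varepsilon^2)/d$. If
$g$ has zero latent dipole, $\int g\,x\dd\mu=0$, then
\[
\ip g{Gg}=\varepsilon^2\Bigl|\int g\,y\dd\mu\Bigr|^2
\le\frac{\varepsilon^2}{D-d}\|g\|^2 .
\]
By \eqref{eq:sandwich} and \eqref{eq:noise},
$\ip g{Kg}\le\frac12\lambda_1\|g\|^2$ on this subspace of codimension at most
$d$. This proves the first claim, and shows that the latent dipole map is
injective on $E$. Equivariance gives $\dim E=d$ as in Theorem~\ref{thm:mult}.
Finally, the ordered eigenvalues of $M/N$ converge almost surely to those of $T$
for any square-integrable kernel with zero diagonal \cite{kg}, and
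$1<10^{0.30}<2$.
\end{proof}

For $d=3$ and $D=128$, the values used in \cite{halperin}, condition
\eqref{eq:noise} holds for all $\varepsilon^2\le0.85$.

\section{Discussion}
\label{sec:discussion}

It matters how the Perron mode is removed. BBS and I-BBS discard the positive
eigenvalue. A common alternative is to centre the rows and columns, and
\emph{the centred operator has no sampling-free gap}, even on a circle. To see
this, put mass $R^{-i}$ at $R^i\in\R$ for $i=1,\dots,n$, and the remaining mass
at $0$. After rescaling, these points embed isometrically in a half circle. With
$\xi_x=\mathbf 1_{[0,x]}\in L^2(\R)$ we have $|x-y|=\|\xi_x-\xi_y\|^2$. The
nonzero eigenvalues of the centred operator are therefore $-2$ times those of
the covariance of $\xi_x$. As $R\to\infty$, the vectors $R^{-i/2}\xi_{R^i}$
become orthonormal and the mean of $\xi_x$ tends to zero. All $n$ nonzero
eigenvalues tend to $-2$, and $n$ is arbitrary.

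Without symmetry the guarantee is one-sided. For data on $S^{d-1}$, the number
of $\lambda_k$ above $c\lambda_1$ never exceeds $d$, but it can be smaller. Our
bounds also compare $\lambda_{d+1}$ with $\lambda_1$, and not with $\lambda_d$.
They certify a rule that counts eigenvalues near the top. A detector based on
consecutive gaps needs a further hypothesis, such as the symmetry in
Corollary~\ref{cor:rsm}.

The main question left open is the best constant in Theorem~\ref{thm:gap}. Our
proof is effective but yields a value very close to $1$, and we do not know
whether $1/2$ is admissible. In practice one can replace each entry $M_{ij}$ by
$2\sin(M_{ij}/2)$. This needs no coordinates, and for data on $S^{d-1}$ it makes
the sharp threshold of Theorem~\ref{thm:chord} available.

\section{Summary}
\label{sec:summary}

Symmetry is what makes the first BBS multiplet degenerate, but the upper bound
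on its size needs none. For any sampling of $S^{d-1}$ other than a point mass,
at most $d$ negative eigenvalues of the geodesic distance operator exceed a
universal fraction of the largest in magnitude. The optimal fraction lies in
$[1/2,1)$. It becomes $1-2/\pi$ under antipodal symmetry, and $1/2$ for chordal
and Euclidean distances. Each gap estimate comes from multiplying the
Perron-deflated kernel by a correlation kernel chosen to expose a term of rank
$d$.

\appendix
\numberwithin{equation}{section}

\section{Taylor coefficients of the companion kernels}
\label{app:coef}

We prove Lemma~\ref{lem:coef}. Let $F$ be analytic in the plane cut along
$(-\infty,-1]$ and $[1,\infty)$, real on $(-1,1)$, and continuous up to each
side of the cuts. If $F(z)=o(|z|^k)$ at infinity, deforming Cauchy's contour
onto the cuts gives its $k$th Taylor coefficient as
\begin{equation}
\frac1\pi\int_1^\infty\Bigl[\operatorname{Im}F(s+i0)
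+(-1)^{k+1}\operatorname{Im}F(-s+i0)\Bigr]\frac{\dd s}{s^{k+1}} .
\label{eq:cauchy}
\end{equation}
Write $s=\cosh y$ with $y>0$. Then $\arcsin(\pm s+i0)=\pm\pi/2+iy$. In the cut
plane $\arccos z$ has no zero, and $\arcsin z$ has only a simple zero at the
origin. Both grow like $\log|z|$ in modulus.

For $F=\arcsin z$, formula \eqref{eq:cauchy} gives $a_k=0$ for even $k$ and
\[
a_k=\frac2\pi\int_1^\infty y\,\frac{\dd s}{s^{k+1}}\qquad(k\text{ odd}).
\]
For $F=-2(1-z)/\arccos z$, which is $o(|z|)$, it gives
\[
b_k=\frac2\pi\int_1^\infty\Bigl[\frac{s-1}{y}
+(-1)^k\frac{(s+1)\,y}{\pi^2+y^2}\Bigr]\frac{\dd s}{s^{k+1}}\qquad(k\ge1).
\]
Since $s-1\ge y^2/2+y^4/24$, the bracket is at least
\[
\frac{\pi^2(s-1)-2y^2}{y(\pi^2+y^2)}
\;\ge\;y\,\frac{(\pi^2/2-2)+\pi^2y^2/24}{\pi^2+y^2}\;\ge\;\frac y4 ,
\]
where the last step uses $\pi^2\ge8$. Hence $b_k\ge a_k/4$.

The function $F=1-z/\arcsin z$ is even, vanishes at $0$ and is $o(|z|)$. It has
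$\operatorname{Im}F(s+i0)=sy/(\pi^2/4+y^2)>0$, and
$\operatorname{Im}F(-s+i0)$ is the negative of this. By \eqref{eq:cauchy} its
coefficients of even order $k\ge2$ are positive.

In each case the nonconstant coefficients have one sign and the function is
bounded as $t\uparrow1$. The coefficients are therefore summable, which gives
uniform convergence on $[-1,1]$. \qed

\section{Detailed derivation of the dimension-free gap}
\label{app:gap}

We prove \eqref{eq:gap}. Write $\lambda=\lambda_1$, and assume $\lambda_k>0$,
since otherwise there is nothing to prove. All constants implied by $\lesssim$
and $O(\cdot)$ are absolute.

\subsection{The scale selected by the Perron mode}

Define
\[
\sigma=\frac{v\mu}{\int v\dd\mu},\qquad
m(x)=\int\theta(x,y)\dd\sigma(y),\qquad I=\theta[\sigma]\le\pi .
\]
Then $m=\Lambda v/\int v\dd\mu$ and $I=\Lambda/(\int v\dd\mu)^2$, so
\[
u=m/\sqrt I,\qquad I\ge\Lambda .
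\]
The $\sigma$-average of $m$ is $I$. We can therefore choose $p$ in the support
of $\mu$ with $a:=m(p)\le I$. Put $\vartheta=\theta(\cdot,p)$. The triangle
inequality gives $m\ge I/2$ and $|m-\vartheta|\le a$.

Let $B=B_\theta$ be the kernel \eqref{eq:brown} based at $p$, and take
$w=(\psi(\vartheta)+I)/\sqrt I$. Since $\psi-\theta/4$ is of negative type,
\begin{equation}
L=w\otimes w-\psi
=B_\psi+\frac{\psi(\vartheta)\otimes\psi(\vartheta)}I+I\,1\otimes1,
\qquad B_\psi\succeq\frac B4\succeq0 .
\label{eq:L}
\end{equation}
We have $m\le\vartheta+I\le m+2I\le5m$. Together with
$4\vartheta/\pi^2\le\psi(\vartheta)\le\vartheta$, this shows that
$h=m/(\psi(\vartheta)+I)$ satisfies
\begin{equation}
1/5\le h\le\pi^2/4 .
\label{eq:h}
\end{equation}

\subsection{The test function}

Define $\delta\ge0$ by
\[
\delta\lambda=\lambda-\lambda_k+2\gamma_k/I .
\]
Because $I\ge\Lambda$, it suffices to prove $\delta\gtrsim1$. We may assume
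$\delta\le1$.

Choose a unit vector $g$ in the span of the first $k$ eigenfunctions of $K$ such
that $\int(g/w)\,x\dd\mu$ is orthogonal to the first $\min(k-1,D)$ eigenvectors
of $\Sigma$. As $w\ge\sqrt I$,
\[
\Bigl|\int(g/w)\,x\dd\mu\Bigr|^2\le\gamma_k\|g/w\|^2\le\gamma_k/I .
\]
We also have
\begin{equation}
\ip gm=0,\qquad Kg=-Tg,\qquad\|Kg-\lambda g\|\le\delta\lambda .
\label{eq:approx}
\end{equation}
Put $f=hg$. Then \eqref{eq:master} and \eqref{eq:L} give
\begin{equation}
\frac14\ip f{Bf}+\frac1I\ip f{\psi(\vartheta)}^2+I\ip f1^2\le\delta\lambda .
\label{eq:small}
\end{equation}

\subsection{A decomposition of $Kg$}

For any $\varphi\in L^2(\mu)$, the measure $\varphi\mu-\ip\varphi1\sigma$ has
zero mass, so $B$ and $-\theta$ agree on it. Expanding gives
\begin{equation}
\ip\varphi{K\varphi}
=B\bigl[\varphi\mu-\ip\varphi1\sigma\bigr]+\frac1I\ip\varphi{m-I}^2 .
\label{eq:split}
\end{equation}
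Since $B$ is PSD, this implies $\|m-I\|\le\sqrt{\lambda I}$. Next,
$K(p,p)=a^2/I\le I$, so the Cauchy--Schwarz inequality for the kernel $K$ gives
$\|K(\cdot,p)\|\le\sqrt{\lambda I}$. From
$\vartheta-a=(a/I)(m-I)-K(\cdot,p)$ we conclude that
\begin{equation}
\|\vartheta-a\|\le2\sqrt{\lambda I}.
\label{eq:var}
\end{equation}

Let $s=\ip g1$. Taking $\varphi=g$ in \eqref{eq:split} gives
$B[g\mu-s\sigma]+s^2I\le\lambda$. Also $B[\sigma]=2a-I\le I$. By the triangle
inequality for the seminorm $B[\cdot]^{1/2}$,
\begin{equation}
|s|\le\sqrt{\lambda/I},\qquad\ip g{Bg}\le4\lambda .
\label{eq:apriori}
\end{equation}
The definition of $B$ gives $-Tg=Bg-s\vartheta-(Tg)(p)$. We write this as
\begin{equation}
Kg=\eta-s(\vartheta-a),\qquad\eta=Bg+c_0,\qquad c_0=(Kg)(p)-sa ,
\label{eq:decomp}
\end{equation}
where $|c_0|\le2\sqrt{\lambda I}$. The function $\eta$ satisfies
\begin{equation}
\|\eta\|\le3\lambda,\qquad\|\eta\|_\infty\lesssim\sqrt\lambda,\qquad
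|\ip f\eta|\le6\sqrt\delta\,\lambda .
\label{eq:eta}
\end{equation}
The first bound follows from \eqref{eq:var}--\eqref{eq:decomp}. The second
follows from Cauchy--Schwarz for $B$, using $B(x,x)\le2\pi$ and
\eqref{eq:apriori}. For the third, \eqref{eq:small} and \eqref{eq:apriori} give
$|\ip f{Bg}|\le4\sqrt\delta\,\lambda$ and
$|c_0\ip f1|\le2\sqrt\delta\,\lambda$.

\subsection{Two complementary estimates}

The first estimate is useful when $I$ is not small. The kernel $B$ is PSD on the
whole sphere, and at the antipode of $p$ it satisfies $B(\cdot,-p)=2\vartheta$
and $B(-p,-p)=2\pi$. Hence \eqref{eq:small} gives
$|\ip f\vartheta|\lesssim\sqrt{\delta\lambda}$. It also gives
$|a\ip f1|\le\sqrt{I\delta\lambda}$. By \eqref{eq:apriori}--\eqref{eq:eta},
\[
\ip f{Kg}\lesssim\sqrt{\delta/I}\;\lambda .
\]
On the other hand, \eqref{eq:h} and \eqref{eq:approx} give
$\ip f{Kg}\ge\lambda/5-O(\delta\lambda)$. As $\delta\lesssim\sqrt{\delta/I}$,
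we obtain
\begin{equation}
I\lesssim\delta .
\label{eq:first}
\end{equation}

The second estimate is useful when $I$ is small. Inequality \eqref{eq:small}
controls $\psi(\vartheta)$ better than it controls $\vartheta$, so we convert
one into the other with the divided difference
\[
\chi=\int_0^1\psi'\bigl(a+\xi(\vartheta-a)\bigr)\dd\xi,
\qquad \chi\,(\vartheta-a)=\psi(\vartheta)-\psi(a).
\]
Since $\psi$ is smooth on $[0,\pi]$, $\psi'(0)=1$ and $a\le I$,
\begin{equation}
|\chi|\lesssim1,\qquad|1-\chi|\lesssim|\vartheta-a|+I,\qquad
\chi\ge\int_0^1\psi'(\xi\vartheta)\dd\xi-O(I)\ge\frac4{\pi^2}-O(I).
\label{eq:chi}
\end{equation}
Multiplying \eqref{eq:decomp} by $\chi$ gives
\[
\chi\,Kg=\eta-(1-\chi)\eta-s\bigl(\psi(\vartheta)-\psi(a)\bigr).
\]
We pair each term on the right with $f$. The first contributes
$O(\sqrt\delta\,\lambda)$ by \eqref{eq:eta}. So does the third, by
\eqref{eq:small}, \eqref{eq:apriori} and $0\le\psi(a)\le I$. For the second,
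$\|f\|\lesssim1$, and \eqref{eq:var}, \eqref{eq:eta} and \eqref{eq:chi} give
\[
\|(1-\chi)\eta\|\lesssim\|\vartheta-a\|\,\|\eta\|_\infty+I\|\eta\|
\lesssim\sqrt I\,\lambda .
\]
On the left, \eqref{eq:h}, \eqref{eq:approx} and \eqref{eq:chi} give
\[
\ip f{\chi\,Kg}\ge\lambda\int h\chi g^2\dd\mu-O(\delta\lambda)
\ge\Bigl(\frac4{5\pi^2}-O(I+\delta)\Bigr)\lambda .
\]
Therefore $1\lesssim\sqrt\delta+\sqrt I$. With \eqref{eq:first} this gives
$\delta\gtrsim1$, and \eqref{eq:gap} follows. \qed

\begin{thebibliography}{99}

\bibitem{ball} K.~Ball, Eigenvalues of Euclidean distance matrices,
\emph{J. Approx. Theory} 68 (1992), 74--82.

\bibitem{besson} G.~Besson, Sur la multiplicit\'e de la premi\`ere valeur propre
des surfaces riemanniennes, \emph{Ann. Inst. Fourier} 30 (1980), 109--128.

\bibitem{bbs1} E.~Bogomolny, O.~Bohigas and C.~Schmit, Spectral properties of
distance matrices, \emph{J. Phys. A} 36 (2003), 3595--3616.

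\bibitem{bbs2} E.~Bogomolny, O.~Bohigas and C.~Schmit, Distance matrices and
isometric embeddings, arXiv:0710.2063.

\bibitem{cheng} S.-Y.~Cheng, Eigenfunctions and nodal sets,
\emph{Comment. Math. Helv.} 51 (1976), 43--55.

\bibitem{cdv} Y.~Colin de Verdi\`ere, Sur la multiplicit\'e de la premi\`ere
valeur propre non nulle du laplacien, \emph{Comment. Math. Helv.} 61 (1986),
254--270.

\bibitem{elkaroui} N.~El~Karoui, The spectrum of kernel random matrices,
\emph{Ann. Statist.} 38 (2010), 1--50.

\bibitem{franklieb} R.~L.~Frank and E.~H.~Lieb, A new, rearrangement-free proof
of the sharp Hardy--Littlewood--Sobolev inequality,
\emph{Oper. Theory Adv. Appl.} 219 (2012), 55--67.

\bibitem{gower} J.~C.~Gower, Properties of Euclidean and non-Euclidean distance
matrices, \emph{Linear Algebra Appl.} 67 (1985), 81--97.

\bibitem{halperin} I.~Halperin, I-BBS: Coordinate-free inference of latent
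sub-manifolds using random distance matrix theory, arXiv:2606.29675.

\bibitem{hersch} J.~Hersch, Quatre propri\'et\'es isop\'erim\'etriques de
membranes sph\'eriques homog\`enes, \emph{C. R. Acad. Sci. Paris S\'er. A} 270
(1970), 1645--1648.

\bibitem{jirakwahl} M.~Jirak and M.~Wahl, Relative perturbation bounds with
applications to empirical covariance operators, arXiv:1802.02869.

\bibitem{kaluza} T.~Kaluza, \"Uber die Koeffizienten reziproker Potenzreihen,
\emph{Math. Z.} 28 (1928), 161--170.

\bibitem{kg} V.~Koltchinskii and E.~Gin\'e, Random matrix approximation of
spectra of integral operators, \emph{Bernoulli} 6 (2000), 113--167.

\bibitem{limmemoli} S.~Lim and F.~M\'emoli, Classical multidimensional scaling
on metric measure spaces, arXiv:2201.09385.

\bibitem{mastepanov} T.~Ma and E.~Stepanov, On eigenvalues and eigenfunctions of
the operators defining multidimensional scaling on some symmetric spaces,
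arXiv:2401.11571.

\bibitem{micchelli} C.~A.~Micchelli, Interpolation of scattered data: distance
matrices and conditionally positive definite functions,
\emph{Constr. Approx.} 2 (1986), 11--22.

\bibitem{nesterov} Yu.~Nesterov, Semidefinite relaxation and nonconvex quadratic
optimization, \emph{Optim. Methods Softw.} 9 (1998), 141--160.

\bibitem{ppw} L.~E.~Payne, G.~P\'olya and H.~F.~Weinberger, On the ratio of
consecutive eigenvalues, \emph{J. Math. and Phys.} 35 (1956), 289--298.

\bibitem{schoenberg} I.~J.~Schoenberg, Positive definite functions on spheres,
\emph{Duke Math. J.} 9 (1942), 96--108.

\bibitem{stankewitzwahl} B.~Stankewitz and M.~Wahl, Higher-order spectral
perturbation expansions II: Kernel matrices and manifold learning,
arXiv:2606.16373.

\end{thebibliography}

\end{document}
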